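# On the Amount of Nonconstructivity in Learning Formal Languages with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Stephan and Zeugmann showed that $\log n+O(1)$ bits of advice enable a learner with unlimited memory to identify the first $n$ recursively enumerable languages from text. This paper determines how much advice is needed when the learner may not keep its input.

For iterative learners, which retain only their last hypothesis, the amount is $2\log n+\log\log n\pm O(1)$. For set-driven learners, which retain only the set of data seen, it is $2\log n\pm O(1)$. The upper bounds hold in every Gödel numbering, and the lower bounds hold in every optimal one.

*Key words:* inductive inference, nonconstructivity, advice, iterative learning, set-driven learning.

## 1. Introduction

A proof that an algorithm exists need not tell us how to find it. Inductive inference has a basic example. Every finite class of recursively enumerable (r.e.) languages is learnable from text in the sense of Gold [4]. Yet Osherson, Stob and Weinstein [14] showed that a learner cannot be computed from grammars for the class, even if there are only two of them. Baliga, Case and Jain [1] studied which weaker kinds of learners can be computed.

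Advice, in the sense of Karp and Lipton [9], measures the size of such a gap. Freivalds and Zeugmann [3] applied this measure to the learning of recursive functions, and Jain, Stephan and Zeugmann [8] applied it to languages. In their model the learner receives a binary *help-word* along with the text. For every $n$, some help-word must make it learn all languages with index at most $n$. The length of that word is the *amount of nonconstructivity*. For r.e. languages, $\log n+O(1)$ bits always suffice, and this is best possible [8, Theorems 3.7 and 3.9].

The help-word behind this bound is the number of distinct languages. From it the learner finds, in the limit, elements that separate the languages. Whenever it revises these elements, it looks them up in the data received so far. This suggests a question. *How much advice is needed by a learner that cannot look back?*

The standard model of such a learner is the *iterative* one [18, 19], which computes each hypothesis from the previous hypothesis and the current datum. Every finite class has an iterative learner, since it suffices to remember the separating elements. But the size of these elements has no recursive bound, and a learner that finds them only in the limit may already have discarded them. It is therefore not evident that any recursive amount of advice suffices. For conservative learning in a prescribed numbering, none does [8, Theorem 3.11].

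We know of no earlier bound for this problem. Kinber and Stephan [10] compared memory-limited learning types without advice. Jain and Kinber [7] gave iterative learners additional information about the input, such as its largest element. Kleinberg, Mehrotra, Saberi and Velegkas [11] recently studied iterative identification of finite classes. They show that three languages can defeat every learner that has only one hypothesis for each of them. We take hypotheses from a Gödel numbering, as is usual for iterative learning, so this obstacle does not arise.

We show that the amount of nonconstructivity needed to learn all r.e. languages iteratively is
$$2\log n+\log\log n\pm O(1)$$
(cf. Theorems 3.2 and 3.6). Underlying this is a statement about synthesis. From $n$ grammars one can compute a list of $O(n^2\log n)$ iterative learners, one of which learns all $n$ languages, and this order of magnitude is necessary.

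To locate the source of the logarithmic factor we also consider *set-driven* learners [18]. They keep all data but know neither the order of the data nor the elapsed time. For them the best list length is $n(n+1)/2$ or $n(n+1)/2+1$, which gives $2\log n\pm O(1)$ bits (cf. Theorem 3.11).

## 2. Preliminaries

Recursion-theoretic notation follows Rogers [15]. Languages are subsets of $\mathbb N=\{0,1,\dots\}$. We write $[n]=\{1,\dots,n\}$, and $\triangle$ denotes symmetric difference. Logarithms have base 2, and asymptotic statements concern $n\ge2$. A *chain* is a family of sets that is linearly ordered by inclusion.

For a numbering $\psi$ of partial recursive functions, let $W_i^\psi=\operatorname{dom}(\psi_i)$. We fix a Gödel numbering $\varphi$, write $W_i$ for $W^\varphi_i$, and call $i$ a *grammar* for $W_i$. The numbering $\varphi$ is *optimal* [16] if for every numbering $\psi$ there are a recursive function $g$ and a constant $a$ with $\psi_i=\varphi_{g(i)}$ and $g(i)\le a(i+1)$ for all $i$. Lower bounds need some assumption of this kind, since an arbitrary Gödel numbering may spend nearly all its indices on the empty set.

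A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs. The set of numbers occurring in a sequence $\sigma$ is $\operatorname{content}(\sigma)$. An *inductive inference machine* (IIM) is a partial recursive map from finite sequences to grammars.

**Definition 2.1** ([4, 18, 19]). An IIM $M$ *learns* $L$ if, on every text for $L$, it is defined on all initial segments and its outputs converge to a grammar for $L$. It is

- *iterative* if there is a partial recursive $U$ with $M(\sigma x)=U(M(\sigma),x)$ for all $\sigma$ and all $x\in\mathbb N\cup\{\#\}$;
- *set-driven* if $M(\sigma)$ depends only on $\operatorname{content}(\sigma)$.

If $M$ takes a help-word $w\in\{0,1\}^*$ as a second input, we write $M^w$ for $M(\cdot,w)$.

**Definition 2.2** (cf. [8, Definition 2.7]). An IIM $M$ *learns all r.e. languages iteratively with nonconstructivity $d(n)$* if for every $n$ there is a word $w$ with $|w|\le d(n)$ such that $M^w$ is iterative and learns $W_0,\dots,W_n$. The set-driven version is defined in the same way.

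Both upper bounds use the following form of the counting idea in [8]. Let $V_1,\dots,V_n$ be given by grammars, and let $V_{i,s}\subseteq\{0,\dots,s-1\}$ be the part of $V_i$ enumerated by stage $s$. A *certificate* is a triple
$$C=\bigl(Z,\ (P_i)_{i\in I},\ (G_i)_{i\in J}\bigr),$$
where $I,J\subseteq[n]$, the set $Z\subseteq\mathbb N$ has at most $n$ elements, the $P_i$ are pairwise distinct subsets of $Z$, and the $G_i$ are finite sets. The certificate is *true* if $V_i\cap Z=P_i$ for $i\in I$ and $V_i=G_i$ for $i\in J$. It is *true at stage $s$* if the same equations hold for the sets $V_{i,s}$ and $Z\subseteq\{0,\dots,s-1\}$. For each certificate, truth at stage $s$ converges to truth.

Any $\ell$ distinct sets can be separated by $\ell-1$ elements [2]. Hence there is a true certificate in which $I$ contains exactly one index of each language and $J$ contains all indices of finite languages.

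Suppose a decidable condition on certificates has been fixed. Then $C_s$ denotes the certificate with least code that has code at most $s$, meets the condition, and is true at stage $s$. If there is none, $C_s$ is the certificate with $Z=I=J=\emptyset$. An *epoch* is a maximal interval of numbers $s$ on which $C_s$ is constant. We write $a(s)$ for the first number of the epoch containing $s$. If some true certificate meets the condition, then there is a last epoch, and its certificate is true and meets the condition.

## 3. Results

### 3.1. Nonconstructive Iterative Learning

We begin with the upper bound, which rests on the following proposition.

**Proposition 3.1.** *From grammars for $V_1,\dots,V_n$ one can compute a list of $O(n^2\log n)$ total iterative IIMs, one of which learns all of $V_1,\dots,V_n$.*

**Theorem 3.2.** *In every Gödel numbering, all r.e. languages can be learned iteratively with nonconstructivity $2\log n+\log\log n+O(1)$.*

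*Proof.* Let $j$ be least with $2^j>n$. For a constant $c\in\mathbb N$, the list for $W_0,\dots,W_{2^j-1}$ has at most $2^cj4^j$ entries. The help-word gives the position of a successful entry, written with exactly $2j+\lceil\log j\rceil+c$ bits. As in [8], the learner recovers $j$ from the length of the word. It then computes the list and simulates the indicated entry. □

To prove Proposition 3.1 we shall color the natural numbers and let each learner ignore the data of one color. The danger is that a learner conjectures a finite set, and a target later turns out to differ from that set only in the ignored color. Two lemmas will ensure that each target spoils only $O(\log n)$ colors.

The first lemma is an online variant of the heavy-path decomposition of a tree [17], maintained with multiplicative weights [12]. Its offline counterpart is closely related to the orientation of one-inclusion graphs [5]. The point here is that labels are never withdrawn.

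**Lemma 3.3.** *There is an algorithm that receives distinct vectors from $\{0,1\}^K$, one at a time, and maintains for each received vector $x$ a growing set $\Lambda(x)\subseteq[K]$. After $N$ vectors have been received,*

(a) *the first coordinate in which two received vectors $x,y$ differ belongs to $\Lambda(x)\cup\Lambda(y)$, and*

(b) *$|\Lambda(x)|\le 11\log(4N)$ for every received $x$.*

*Proof.* A *node* is a binary string of length less than $K$. Every node has a preferred bit, initially 0. A vector *deviates* at a node $\nu$ if it extends $\nu$ and its next bit is not the preferred one.

Received vectors carry positive weights. Among those extending $\nu$, let $v(\nu)$ be the total weight of the vectors that deviate at $\nu$, and let $u(\nu)$ be the total weight of the others. To *switch* $\nu$ means to reverse its preferred bit, to multiply by 4 the weight of each vector that thereby begins to deviate, and to halve the weight of each vector that ceases to deviate.

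A new vector $y$ is processed as follows.

1. While some node satisfies $v(\nu)>6u(\nu)$, switch the least such node.
2. Let $\nu_0$ be the shortest node that is a prefix of $y$ and satisfies $u(\nu_0)+v(\nu_0)<1$. If it exists, switch every node that extends or equals $\nu_0$ and at which $y$ deviates.
3. Give $y$ weight 1. For every received $x$, including $y$, and every node $\nu$ at which $x$ now deviates, put $|\nu|+1$ into $\Lambda(x)$.

Assertion (a) holds because one of two distinct vectors deviates at their longest common prefix.

A switch in Step 1 changes the total weight by $3u(\nu)-v(\nu)/2<0$. Step 2 affects only vectors extending $\nu_0$. It multiplies the weight of such a vector by 4 at most once, namely where the vector branches off from $y$. So Step 2 adds less than 3, and the total weight never exceeds $4N$ while the first $N$ vectors are processed.

Let $\delta(x)$ be the number of nodes at which $x$ deviates when it is first given a weight. Let $\alpha(x)$ and $\beta(x)$ count the later multiplications and halvings of its weight. Then $\beta(x)\le\delta(x)+\alpha(x)$, and therefore
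$$4N\ \ge\ 4^{\alpha(x)}2^{-\beta(x)}\ \ge\ 2^{\alpha(x)-\delta(x)}.\tag{1}$$
In particular $\alpha(x)$ and $\beta(x)$ are bounded. Every switch in Step 1 halves some weight, so Step 1 terminates.

Now consider the weights just after Step 1. The quantity $u+v$ does not increase along the prefixes of $y$. After each deviation of $y$ it falls to at most $6/7$ of its previous value. Every deviation that survives Step 2 is at a node with $u+v\ge1$. Hence
$$\delta(y)\le1+\frac{\log(4N)}{\log(7/6)}\le5\log(4N).$$
By (1), every received $x$ satisfies
$$|\Lambda(x)|\le\delta(x)+\alpha(x)\le2\delta(x)+\log(4N)\le11\log(4N).\qquad\square$$

In our application the number of sets received is unbounded, but they lie on $n$ chains. The next lemma removes the dependence on $N$ by sampling coordinates, a device familiar from nearest-neighbor search [6]. Given a coloring $\chi$ of numbers by colors from $[K]$, put
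$$G^{(m)}=G\cap\chi^{-1}(m),\qquad \Delta(G,H)=\chi(G\triangle H).$$

**Lemma 3.4.** *Let $R=352\lceil\log(12nK)\rceil$. There is a deterministic algorithm that receives finite sets of colored numbers, one at a time, and maintains for each received set $G$ a growing set $\Lambda(G)\subseteq[K]$. If the received sets lie on $n$ chains, then at all times and for all received $G,H$,*

(a) *if $|\Delta(G,H)|\le2$, then $\Delta(G,H)\subseteq\Lambda(G)\cup\Lambda(H)$, and*

(b) *$|\Lambda(G)|\le R$.*

*Proof.* Let $\omega$ consist of the following independent, uniformly random choices:

- a set $T\subseteq[K]$;
- a bit $h(m,S)$ for every color $m$ and every finite set $S$;
- either the ascending or the descending order on $[K]$.

The *bucket* of $G$ is $(G^{(m)})_{m\in T}$, and its *vector* is $(h(m,G^{(m)}))_{m\in[K]}$. In each bucket, run Lemma 3.3 on the vectors, using the chosen order of coordinates and skipping repetitions. Let $\Lambda_\omega(G)$ be the label set of the vector of $G$ in its bucket. The deterministic algorithm puts
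$$\Lambda(G)=\{m\mid \Pr[m\in\Lambda_\omega(G)]\ge1/32\}.$$
Only finitely many random bits matter at any time, so this set is computable. It can only grow.

For (a), let $m\in\Delta(G,H)$. With probability at least $\frac14\cdot\frac12\cdot\frac12$, the set $T$ avoids $\Delta(G,H)$, the two vectors differ at $m$, and $m$ comes first in $\Delta(G,H)$. In this event $m\in\Lambda_\omega(G)\cup\Lambda_\omega(H)$. So one of the two memberships has probability at least $1/32$.

For (b), fix $G$. For each color $m$, the sets $H$ on a given chain with $H^{(m)}=G^{(m)}$ form an interval of that chain. Hence $\Delta(G,H)$ takes at most $n(2K+1)$ values as $H$ ranges over the received sets.

The sets with $\Delta(G,H)=D$ have at most $2^{|D|}$ different vectors. They lie in the bucket of $G$ exactly when $T\cap D=\emptyset$, which has probability $2^{-|D|}$. Thus the expected number of vectors in this bucket is at most $n(2K+1)\le3nK$. By Lemma 3.3 and the concavity of the logarithm,
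$$|\Lambda(G)|\le32\,\mathbb E|\Lambda_\omega(G)|\le352\log(12nK).\qquad\square$$

*Proof of Proposition 3.1.* Let $K$ be least with $K>n(2R+3)$, where $R$ depends on $n$ and $K$ as in Lemma 3.4. Then $K=O(n\log n)$. We define an IIM $M_{k,m}$ for every $k\in[2n]$ and $m\in[K]$. Fix $k$, and form the certificates $C_s$ under the condition $|I|+|J|=k$.

*The coloring.* We define a recursive map $\chi\colon\mathbb N\to[K]$ that is constant on epochs. Along the way we enumerate pairs $(G,m)$, called *commitments*.

Suppose an epoch begins at $s$ and $C_s=(Z,(P_i)_{i\in I},(G_i)_{i\in J})$. The elements of $Z$ and of the sets $G_i=V_{i,s}$ are smaller than $s$, so they are already colored. Feed the sets $G_i$, $i\in J$, to the algorithm of Lemma 3.4. All sets ever fed to it lie on $n$ chains. For a finite set $F$ of colored numbers, let
$$A(F)=\{m\mid \text{some commitment }(G,m)\text{ made before stage }s\text{ has }\Delta(G,F)=\{m\}\}.$$
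The following colors are *forbidden*:

- (i) the colors of the elements of $Z$;
- (ii) the color of $\max G_i$, for each $i\in J$ with $G_i\ne\emptyset$;
- (iii) the colors in $\Lambda(G_i)\cup A(G_i)$, for each $i\in J$.

Give the new epoch the least color $m$ that is not forbidden, and make the commitments $(G_i,m)$ for $i\in J$.

To see that such a color exists, we show that $|A(F)|\le R+1$. If $A(F)$ is nonempty, take an earliest commitment $(G,m)$ with $\Delta(G,F)=\{m\}$. Let $(G',m')$ witness another color $m'\in A(F)$. This commitment was made at a later stage, and $\Delta(G,G')=\{m,m'\}$. At that stage $m'\notin\Lambda(G')$ by (iii). Lemma 3.4(a) therefore gives $m'\in\Lambda(G)$. Thus $A(F)\subseteq\{m\}\cup\Lambda(G)$. Altogether at most $n(2R+3)<K$ colors are forbidden.

*The learners.* After seeing data with content $D$, the IIM $M_{k,m}$ is in state $(Y,b)$, where
$$Y=D\setminus\chi^{-1}(m),\qquad b=a(\max D),$$
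and $b=\bot$ if $D=\emptyset$. The next state is computable from this state and the next datum. The conjectured language is determined as follows.

- If $b\ne\bot$ and $\chi(b)=m$, consult $C_b$. Conjecture $V_i$ for the $i\in I$ with $P_i=Y\cap Z$, or $\emptyset$ if there is no such $i$.
- Otherwise conjecture the union of all $G$ such that $(G,m)$ is ever committed and $G\setminus\chi^{-1}(m)=Y$.

A grammar for this language is computable from the state. By padding, we let the grammar also encode the state. So $M_{k,m}$ is total and iterative.

*Correctness.* Let $k$ be the largest value of $|I|+|J|$ in a true certificate. Then there is a last epoch. Let it begin at $s$ and have color $m$. Its certificate is true, $I$ represents every language, and $J$ contains all indices of finite languages. Let $V$ be one of $V_1,\dots,V_n$.

*Case 1: $V$ is infinite.* All numbers from $s$ on have color $m$. So on every text for $V$ the state converges to $(Y,s)$ with $Y=V\setminus\chi^{-1}(m)$. By (i) we have $Y\cap Z=V\cap Z$, and the final conjecture is $V$.

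*Case 2: $V$ is finite.* The state converges, and by (ii) the final conjecture is of the second kind. The pair $(V,m)$ is committed at stage $s$. Any other $G$ contributing to the union would satisfy $\Delta(G,V)=\{m\}$. If $(G,m)$ was committed before stage $s$, then $m\in A(V)$. If it was committed at stage $s$, then $m\in\Lambda(G)\cup\Lambda(V)$. Both possibilities contradict (iii), so the union equals $V$.

Hence one of the $2nK$ learners succeeds. □

Next we show that no term of Theorem 3.2 can be improved. Call an IIM *good* for a list of languages if it is iterative and learns all of them. As in [8, Proposition 3.10], a finite set of prescribed elements lets us restart a diagonalization without using new languages.

**Proposition 3.5.** *From $j\in\mathbb N$, a finite set $X$, and a set $\mathcal M$ of at most $j4^j$ IIMs, one can compute grammars for $200\cdot2^j$ languages, each containing $X$, for which no member of $\mathcal M$ is good.*

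**Theorem 3.6.** *Let $\varphi$ be optimal. For every IIM $M$ there is a constant $c$ such that, for all $n\ge2$, every help-word $w$ for which $M^w$ is iterative and learns $W_0,\dots,W_n$ satisfies*
$$|w|\ge2\log n+\log\log n-c.$$

*Proof.* For $j=1,2,\dots$, apply Proposition 3.5 with $X=\emptyset$ to the IIMs $M^w$ with $|w|<\lfloor\log(j4^j)\rfloor$. Let $\psi$ enumerate the resulting blocks of languages in order. The languages of block $j$ have $\psi$-indices below $400\cdot2^j$. By optimality they have grammars at most $400a2^j$, for a constant $a$.

For large $n$, take the largest $j$ with $400a2^j\le n$. A successful help-word for $n$ has length at least $\lfloor2j+\log j\rfloor$, and $j\ge\log n-O(1)$. Small $n$ are covered by increasing $c$. □

Proposition 3.5 needs two lemmas. The first is a form of the classical argument that an iterative learner cannot recover an ignored datum [13]. Say that $M$ *overshoots* a finite set $F$ if there is a sequence $\sigma$ with content $F$ such that $M(\sigma)$ and $M(\sigma\#)$ are defined and equal, and $W_{M(\sigma)}\not\subseteq F$. This relation is r.e.

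**Lemma 3.7.** *Let $M$ be iterative and let $F$ be finite.*

(a) *If $M$ overshoots $F$, then $M$ does not learn $F$.*

(b) *Suppose $\operatorname{content}(\sigma)\subseteq F$, $z\notin F$, and $M(\sigma z)=M(\sigma)$. If $M$ learns $F\cup\{z\}$, then $M$ overshoots $F$.*

*Proof.* For (a), let $\sigma$ be a witness. Then $M$ converges to a wrong grammar on the text $\sigma\#\#\cdots$. For (b), let $\tau$ list $F$. We have $M(\sigma\tau\#^t)=M(\sigma z\tau\#^t)$ for all $t$, and for large $t$ this is one fixed grammar for $F\cup\{z\}$. □

The second lemma will force many learners to ignore the same datum. Let $\mathcal M$ be finite, and let an r.e. relation "$M$ *covers* $p$ *from* $a$" be given, where $M\in\mathcal M$ and $a\le p$. We say that $M$ covers $p$ if it does so from some $a$. Call $M$ *steady* if, for some $a$, it covers every $p\ge a$ from $a$ and covers nothing from a number greater than $a$.

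**Lemma 3.8.** *Given $r\ge1$ and $b$, there is an effective procedure that raises $r-1$ markers, initially equal to $b$, and has one of two outcomes.*

(a) *It halts with a number $p\ge b$ and $r$ members that cover $p$.*

(b) *It runs forever, and every steady member covers the final value of some marker that is raised only finitely often.*

*Proof.* Let the markers be $b_1,\dots,b_{r-1}$. Search for outcome (a). In parallel, for each $i$, search for $i$ members that cover a common number, each from a number greater than the current $b_i$. When they are found, increase $b_i$ by one and repeat this search.

Suppose the procedure never halts, and let $M$ be steady with parameter $a$. Call $i$ *unbounded* if $i=0$ or $b_i$ tends to infinity. If $i$ is unbounded, some $p\ge\max\{a,b\}$ is covered by $i$ members from numbers greater than $a$. These members differ from $M$. Together with $M$, they give $i+1$ members that cover $p$ from numbers at least $a$.

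It follows that $r-1$ is not unbounded. Let $i\ge1$ be the least index that is not unbounded. Applying the observation to $i-1$ shows that the final value of $b_i$ is at least $a$, since otherwise $b_i$ would be raised again. So $M$ covers this value. □

*Proof of Proposition 3.5.* We use induction on $j$. For $j=0$ the set $\mathcal M$ is empty. Let $j\ge1$, $r=2^j$ and $k=jr^2$. A set of at most $k/8$ IIMs has at most $(j-1)4^{j-1}$ members, so the induction hypothesis applies to it.

We describe a procedure $\mathrm{Trap}(\mathcal M,X)$ that enumerates at most $165r$ *working languages*, each containing $X$. It has one of two outcomes.

- It runs forever, and no member of $\mathcal M$ is good for the working languages.
- It halts with a finite set $F\supseteq X$ and more than $k/(32r)$ members that overshoot $F$.

This suffices. Whenever Trap halts, we make $F$ one of $32r$ reserved languages, each initially equal to $X$. We remove the members returned, which cannot be good by Lemma 3.7(a). Then we run Trap again on the same working languages, with the same $k$, and with $X$ enlarged by the finitely many numbers enumerated so far. At most $32r$ runs halt, and the last run defeats the remaining members. At most $197r$ languages are used.

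*Columns.* Let $\Gamma=\{0\}\cup([16]\times\{0,1\}\times[j])$, and fix a recursive injection $z\colon\Gamma\times\mathbb N\to\mathbb N\setminus X$. Put
$$E_\gamma(p)=X\cup\{z(\gamma,q)\mid q<p\},\qquad E_\gamma=\bigcup_pE_\gamma(p).$$
The $32j+1$ sets $E_\gamma$ are working languages. Consider the text that lists $X$ and continues with $z(\gamma,0),\#,z(\gamma,1),\#,\dots$. Let $\sigma_{\gamma,p}$ be its initial segment ending just before $z(\gamma,p)$.

For $a\le p$, say that $M$ covers $p$ from $a$ if the following three conditions hold.

- $M$ is defined on all initial segments of all the sequences $\sigma_{\gamma,p+1}$.
- The number $a$ is least such that, for every $\gamma$, the output of $M$ is constant on the segments from $\sigma_{\gamma,a}$ through $\sigma_{\gamma,p+1}$.
- $M$ overshoots $E_0(p)$.

This relation is r.e. If $M$ covers $p$, then
$$M\bigl(\sigma_{\gamma,p}\,z(\gamma,p)\bigr)=M(\sigma_{\gamma,p})\quad\text{for all }\gamma\in\Gamma.\tag{2}$$

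A good $M$ is steady. Indeed, let $a$ be least such that $M$ has converged at $\sigma_{\gamma,a}$ on each of the texts above. For $p\ge a$ the first two conditions hold with this $a$ and no other. The output $M(\sigma_{0,p})$ is a grammar for $E_0$ that the update function leaves unchanged on $\#$, so the third condition holds too.

*Groups.* Throughout Trap we run Lemma 3.8 repeatedly, with parameter $r$, on the members that do not yet belong to a group. The $r-1$ sets $E_0(b_i)$ given by the markers are working languages. Each call starts above all earlier marker values and all numbers returned earlier. A halting call returns a new *group* of $r$ members and a *point* $p$ that they all cover. Thus the groups are disjoint, their points increase, and there are at most $jr$ of them.

If Trap runs forever, so does the last of these calls. By Lemmas 3.8(b) and 3.7(a), every good member then belongs to a group.

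*Rounds.* In parallel, Trap works through rounds $\rho=1,2,\dots$. Groups found before the current round are *old*, and groups found during it are *new*. We use the same words for their members. As soon as more than $k/16$ members are new, the round is abandoned and the next one begins. Since $|\mathcal M|\le k$, we always have $\rho\le16$.

For the current round only, append empty groups with larger points until there are $jr$ old groups. Denote the old groups and their points by $B(\beta,i)$ and $p(\beta,i)$, where $\beta\in[r]$ and $i\in[j]$, so that the points increase in the lexicographic order of $(\beta,i)$.

A *site* is a pair $(\beta,u)\in[r]\times\{0,1\}$. We number the $2r$ sites lexicographically. For $A\subseteq[j]$ define
$$S(\beta,u,A)=S^-\ \cup\ \bigcup_{i\in[j]}E_{(\rho,u,i)}\bigl(p(\beta,i)\bigr)\ \cup\ \bigl\{z\bigl((\rho,u,i),p(\beta,i)\bigr)\bigm| i\in A\bigr\},$$
where $S^-$ is the union of all sets defined at earlier sites. Earlier sites use column $(\rho,u,i)$ only below position $p(\beta,i)$. Therefore
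$$z\bigl((\rho,u,i),p(\beta,i)\bigr)\in S(\beta,u,A)\iff i\in A.\tag{3}$$

*Steps.* Let $A_1,\dots,A_r$ be the subsets of $[j]$, and put $A_s^0=A_s$ and $A_s^1=[j]\setminus A_s$. The round has steps $s=1,\dots,r$. During step $s$, each of the $2r$ sets $S(\beta,u,A_s^u)$ is the current value of a working language.

For this purpose each round has $3r$ languages of its own, initially equal to $X$. In step $s$, site number $y$ is served by language number $y-s+r$. From one step to the next, a language in use either moves to the next site or is left unchanged for the rest of the round. So these languages only grow.

An old member $M\in B(\beta,i)$ *responds* in step $s$ once we have verified that it overshoots
$$S(\beta,u,A_s^u\setminus\{i\}),\quad\text{where }u\text{ is determined by }i\in A_s^u.\tag{4}$$
The step ends as soon as more than $k/16$ old members have responded.

While the step lasts, let $\mathcal N$ consist of the new members and the responders found so far. Then $|\mathcal N|\le k/8$. We run the construction for $j-1$ against $\mathcal N$, using $100r$ further working languages. Whenever $\mathcal N$ changes or a step begins, we restart this construction, prescribing $X$ and everything enumerated into these languages so far.

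Since $j\le r/2$, the number of working languages is at most
$$(32j+1)+(r-1)+48r+100r\le165r.$$
Consider the round that is not abandoned.

*Case 1: some step lasts forever.* Suppose $M$ is good. Then it belongs to a group. If the group is new, $M$ enters $\mathcal N$. If it is an old group $B(\beta,i)$, then $M$ learns the working language $S(\beta,u,A_s^u)$, with $u$ as in (4). By (2), (3) and Lemma 3.7(b), $M$ responds, so again it enters $\mathcal N$. The set $\mathcal N$ stabilizes, and the last run of the construction for $j-1$ shows that $M$ is not good. So no member is good.

*Case 2: all $r$ steps end.* Then there are more than $rk/16$ pairs $(M,s)$ such that $M$ responded in step $s$. By (4), each pair determines a triple $(\beta,u,A_s^u\setminus\{i\})$. For fixed $M$ the triple determines $s$, because $i$ is fixed and belongs to $A_s^u$. There are at most $2r^2$ triples. Hence one of them arises from more than $k/(32r)$ distinct members. Trap halts with these members and the corresponding set (4). □

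### 3.2. Nonconstructive Set-Driven Learning

A set-driven learner forgets no data. However, on a finite language its output is fixed once all the data have appeared, so it cannot keep improving its certificate. We show that this restriction alone leads to lists of quadratic length, without the logarithmic factor.

**Proposition 3.9.** *From grammars for $V_1,\dots,V_n$ one can compute a list of $n(n+1)/2+1$ total set-driven IIMs, one of which learns all of $V_1,\dots,V_n$.*

*Proof.* One IIM outputs a canonical grammar for the content of its input. It succeeds if all the $V_i$ are finite.

For each $\ell\in[n]$ we define $\ell$ further IIMs. Form the certificates $C_s$ under the condition $|I|=\ell$ and $J=\emptyset$. Let $\chi(s)$ be the least color in $[\ell]$ outside
$$\{\chi(\max V_{i,s})\mid i\in I,\ V_{i,s}\ne\emptyset,\ \max V_{i,s}<a(s)\},\tag{5}$$
where $I$ is taken from $C_s$. If there is no such color, let $\chi(s)=1$.

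For $m\in[\ell]$, the IIM $M_{\ell,m}$ acts on content $D$ as follows. Suppose that $D\ne\emptyset$, that $\chi(\max D)=m$, and that $D\cap Z=P_i$ for some $i\in I$ in $C_{\max D}$. Then it outputs the given grammar for $V_i$. Otherwise it outputs a canonical grammar for $D$.

Assume that some $V_i$ is infinite, and let $\ell$ be the number of distinct languages. There is a last epoch, beginning at some $s_0$. For large $s$, the set (5) consists of the colors $\chi(\max V_i)$ for those nonempty finite $V_i$ with $\max V_i<s_0$. There are at most $\ell-1$ such colors. So $\chi(s)$ converges to a color $m$ different from all of them.

On a text for an infinite $V_i$, the IIM $M_{\ell,m}$ eventually uses the final certificate and converges correctly. Let $V_i$ be finite, and consider $D=V_i$. If $D$ is empty or $\max D<s_0$, the output is a canonical grammar for $D$. Otherwise $C_{\max D}$ is the final certificate, and either kind of output is correct. □

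**Proposition 3.10.** *From $n\ge1$, a number $b$, and fewer than $n(n+1)/2$ IIMs, one can compute grammars for $n-1$ initial segments of $\mathbb N$, possibly infinite and each containing $b$, such that none of the IIMs is set-driven and learns both these segments and $\mathbb N$.*

*Proof.* Write $\tau_p=(0,1,\dots,p)$. Say that $M$ covers $p$ from $a$ if $M(\tau_0),\dots,M(\tau_p)$ are defined, $a$ is least with $M(\tau_a)=\dots=M(\tau_p)$, and $p+1\in W_{M(\tau_p)}$. Every learner of $\mathbb N$ is steady. A set-driven IIM that covers $p$ does not learn $\{0,\dots,p\}$.

We use induction on $n$. There is nothing to prove if no IIM is given, which includes the case $n=1$. Otherwise we work in stages and designate the IIMs in cyclic order, one in each stage.

Let $M^*$ be designated. Choose $b'\ge b$ above everything enumerated so far, and extend all $n-1$ languages to $\{0,\dots,b'\}$. Run Lemma 3.8 with parameters $n-1$ and $b'$ on the other IIMs. The $n-2$ markers serve as the endpoints of all languages but the first.

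If this call returns $p$ and $n-1$ members, extend the first language to $\{0,\dots,p\}$. Apart from these members and $M^*$, fewer than $n(n-1)/2$ IIMs remain. Apply the induction hypothesis to them, using the other $n-2$ languages and a bound above their current elements.

The stage ends as soon as $M^*$ is found to have two different outputs on sequences $\tau_q$ with $q\ge b'$.

If every stage ends, no IIM converges on the text $0,1,2,\dots$. Suppose some stage lasts forever. If $M^*$ learns $\mathbb N$, then it conjectures $\mathbb N$ on all $\tau_q$ with $q\ge b'$. So it is not a set-driven learner of the first language. If the call of Lemma 3.8 never halts, the marker languages defeat the other IIMs. If it halts, the first language defeats the members returned, and the induction hypothesis takes care of the rest. □

**Theorem 3.11.** *In every Gödel numbering, all r.e. languages can be learned set-drivenly with nonconstructivity $2\log n+O(1)$. In an optimal Gödel numbering, every IIM needs help-words of length at least $2\log n-O(1)$ for this task.*

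*Proof.* For the upper bound, use Proposition 3.9 in the proof of Theorem 3.2, with help-words of length $2j$. For the lower bound, use Proposition 3.10 in the proof of Theorem 3.6. Block $j$ now has $2^j$ languages and defeats all help-words of length less than $2j-1$. □

## 4. Conclusions

We have determined, up to an additive constant, the amount of nonconstructivity needed to learn all r.e. languages under two restrictions on memory. In the table, the middle column gives the shortest list of learners that can be computed from $n$ grammars so that one entry learns all $n$ languages. The last column refers to optimal Gödel numberings.

| Learner | Length of the list | Bits of advice |
|---|---|---|
| unrestricted [8] | $n$ | $\log n\pm O(1)$ |
| set-driven | $n(n+1)/2$ or $n(n+1)/2+1$ | $2\log n\pm O(1)$ |
| iterative | $\Theta(n^2\log n)$ | $2\log n+\log\log n\pm O(1)$ |

The term $\log\log n$ has a combinatorial origin. With $O(n)$ languages one can run through all subsets of $\log n$ ignored data at each of $n$ sites. Lemma 3.4 shows that $n$ growing sets can do no more harm than this, even though the learners must commit themselves before knowing how the sets will grow.

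We have not optimized the constants. We also leave open how the amount changes when an iterative learner may store a bounded number of examples or ask whether a given datum has occurred.

## References

[1] G. Baliga, J. Case and S. Jain. The synthesis of language learners. *Information and Computation*, 152(1):16–43, 1999.

[2] J. A. Bondy. Induced subsets. *Journal of Combinatorial Theory, Series B*, 12:201–202, 1972.

[3] R. Freivalds and T. Zeugmann. On the amount of nonconstructivity in learning recursive functions. In *TAMC 2011*, LNCS 6648, pages 332–343. Springer, 2011.

[4] E. M. Gold. Language identification in the limit. *Information and Control*, 10(5):447–474, 1967.

[5] D. Haussler, N. Littlestone and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2):248–292, 1994.

[6] P. Indyk and R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. In *STOC 1998*, pages 604–613. ACM, 1998.

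[7] S. Jain and E. Kinber. Iterative learning from texts and counterexamples using additional information. *Machine Learning*, 84:291–333, 2011.

[8] S. Jain, F. Stephan and T. Zeugmann. On the amount of nonconstructivity in learning formal languages from text. *Information and Computation*, 281:104668, 2021.

[9] R. M. Karp and R. J. Lipton. Turing machines that take advice. *L'Enseignement Mathématique*, 28:191–209, 1982.

[10] E. Kinber and F. Stephan. Language learning from texts: Mind changes, limited memory and monotonicity. *Information and Computation*, 123:224–241, 1995.

[11] J. Kleinberg, A. Mehrotra, A. Saberi and G. Velegkas. On language generation in the limit with bounded memory. arXiv:2605.30324, 2026.

[12] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.

[13] D. Osherson, M. Stob and S. Weinstein. *Systems That Learn*. MIT Press, 1986.

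[14] D. Osherson, M. Stob and S. Weinstein. Synthesizing inductive expertise. *Information and Computation*, 77(2):138–161, 1988.

[15] H. Rogers, Jr. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[16] C. P. Schnorr. Optimal enumerations and optimal Gödel numberings. *Mathematical Systems Theory*, 8:182–191, 1974.

[17] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3):362–391, 1983.

[18] K. Wexler and P. Culicover. *Formal Principles of Language Acquisition*. MIT Press, 1980.

[19] R. Wiehagen. Limes-Erkennung rekursiver Funktionen durch spezielle Strategien. *Elektronische Informationsverarbeitung und Kybernetik*, 12:93–99, 1976.
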